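# How Much Acceleration Can Over-Parametrization Give? A quadratic law for learning a single teacher neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks are often trained in fewer iterations than narrow ones. Wang and Abernethy studied this effect for $K$ student neurons learning one teacher neuron with quadratic activation, and gave experimental evidence that a larger step size does not reproduce it. We determine how large the effect can be, up to a polylogarithmic factor, when the inputs are arbitrary and the narrow network may be trained by any first-order method. Going from width $k$ to width $K$ saves at most a factor $O((K/k)^2)$ in iterations. We construct data sets that nearly attain this limit. On them, plain gradient descent at width $K$ finds the teacher in $O(\log^9K)$ iterations, while every randomized first-order method at width $k$ needs $\Omega((K/k)^2)$.

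## 1 Introduction

Adding neurons to a network often shortens its training, as Livni et al. (2014) observed. One proposed explanation is that the extra parameters act as a better optimizer. Arora et al. (2018) made this precise for deep linear models, where over-parametrization induces momentum and an adaptive learning rate. Wang and Abernethy (2021) questioned whether such explanations are complete, and chose the following problem as a test case.

A unit vector $w_*\in\mathbb R^d$ labels inputs $x_1,\dots,x_n$ by $y_i=\langle x_i,w_*\rangle^2$. A student of width $k$ has weights $W\in\mathbb R^{d\times k}$ and loss
$$f(W)=\frac1{4n}\sum_{i=1}^n\big(\|W^\top x_i\|^2-y_i\big)^2. \tag{1}$$
Width one is enough to fit the labels. For Gaussian inputs, and under an approximation of the dynamics, Wang and Abernethy show that $K$ neurons acquire a projection on $w_*$ about $\sqrt K$ times larger than one neuron does. The projection grows geometrically, so this saves on the order of $\log K$ iterations at a constant step size. Their experiments indicate that the saving survives tuning of the step size.

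We ask how far this conclusion can be strengthened. Can width beat *every* optimizer of the narrow loss, and by how much? We prove that the limit is quadratic in the width.

- On every data set, a gradient at width $K$ can be computed from $O((K/k)^2)$ gradients at width at most $k$ (Theorem 1).
- There are data sets on which gradient descent at width $K$ reaches the teacher in $O(\log^9K)$ iterations, while every method using values and gradients at width $k$ needs $\Omega((K/k)^2)$ iterations to leave the initial plateau (Theorem 6).

The lower bound covers all step-size schedules, momentum, adaptive and quasi-Newton updates, and restarts. The wide network also wins in total work: it computes $O(K\log^9K)$ gradient columns, whereas a single neuron needs $\Omega(K^2)$.

These are worst-case results. The constructed data are non-Gaussian and badly conditioned, and the lower bound does not apply to algorithms that inspect individual samples.

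## 2 Related works

**Over-parametrization:** For a quadratic teacher with Gaussian inputs, Arnaboldi et al. (2023) find that width improves the escape time of one-pass SGD only by a constant factor. Extra neurons can slow the final phase of training (Xu and Du, 2023; Xiong et al., 2023). For sparse parities, Edelman et al. (2023) view width as parallel search, which is traded one for one against time. To our knowledge, no earlier result separates two widths against all first-order methods when the smaller width already fits the data, or identifies the largest possible separation.

**Quadratic activation and matrix sensing:** With enough Gaussian samples, one randomly initialized neuron finds the teacher in logarithmic time (Chen et al., 2019). For general measurements, a larger rank can remove spurious local minima (Zhang, 2022). Such landscape results do not exclude a fast method at the smaller rank that restarts or takes nonlocal steps.

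**Query lower bounds and simulation:** Our lower bound uses Gaussian conditioning in the manner of Simchowitz et al. (2018). The residual Wishart argument is due to Braverman et al. (2020). Trace estimation from Kronecker products is studied by Meyer and Avron (2023).

Making gradient descent run a circuit is an idea found in Abbe and Sandon (2020), who design the architecture and initialization. Here both are standard and only the data are designed. Rapidly decreasing scales, which keep later gates from disturbing earlier ones, appear in Fearnley et al. (2024). Our circuit adapts the Newton–Schulz iteration (Björck and Bowie, 1971). We obtain the samples from the classical duality for sums of even powers (Reznick, 1992).

## 3 Preliminaries

**Notations and assumptions:** An *instance* is a tuple $(x_1,\dots,x_n,w_*)$ with $\|w_*\|=1$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projector onto $V$. The Frobenius norm of a quartic form is that of its symmetric tensor. Asymptotic notation refers to $K\to\infty$.

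**Metric of the progress:** We measure progress by $f$ and by the distance used in the computations of Wang and Abernethy,
$$\operatorname{dist}(W,w_*)=\min_{\|q\|=1}\|W-w_*q^\top\|_F .$$
A *first-order method* adaptively queries matrices $W$ and receives $f(W)$ and $\nabla f(W)$ exactly. It may use randomness and unlimited computation. The *width* of a query is its number of columns. The final output counts as a query.

**Gradient descent dynamics:** For a polynomial map $\Phi$ and a matrix $W$ with $k$ columns, define
$$\Phi[W]=\mathbb E\big[\Phi(Wg)g^\top\big],\qquad g\sim N(0,I_k).$$
A linear map $\Lambda$ gives $\Lambda W$. If $W_i$ denotes the $i$th row, Wick's formula gives
$$(v_iv_jv_l)[W]=\langle W_i,W_j\rangle W_l+\langle W_i,W_l\rangle W_j+\langle W_j,W_l\rangle W_i. \tag{2}$$
Hence, for symmetric $S$,
$$\big((v^\top Sv)\Lambda v\big)[W]=\Lambda W\,\Gamma(W^\top SW),\qquad \Gamma(Q):=\operatorname{tr}(Q)I+2Q. \tag{3}$$

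Given an instance, put
$$p(v)=\frac1n\sum_i\langle x_i,v\rangle^4,\qquad M=\frac1n\sum_iy_ix_ix_i^\top=\frac{\nabla^2p(w_*)}{12},\qquad \psi(v)=\frac{p(v)}{12}-\frac{v^\top Mv}2.$$
Since $\mathbb E\langle x,Wg\rangle^4=3\|W^\top x\|^4$, at every width
$$f(W)=\tfrac14p(w_*)+\mathbb E\,\psi(Wg),\qquad \nabla f(W)=(\nabla\psi)[W]. \tag{4}$$
Gradient descent is the iteration $W_{t+1}=W_t-\eta\nabla f(W_t)$.

**Standard facts:**

- **(G1)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012). For $a=b$, the smallest is below $\epsilon/\sqrt a$ with probability $O(\epsilon)$ (Edelman, 1988).
- **(G2)** A polynomial $Q$ of degree at most four in Gaussian variables satisfies $\|Q\|_{L^4}\le9\|Q\|_{L^2}$ (Janson, 1997). By Hölder's inequality, $\|Q\|_{L^2}\le81\|Q\|_{L^1}$.
- **(G3)** Suppose linear measurements of a Gaussian vector are chosen as functions of earlier answers. Given the answers, the vector has the same conditional law as if those measurements had been fixed in advance. This follows by conditioning on one answer at a time.

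## 4 Analysis

We first prove the ceiling on acceleration. We then construct an instance and analyze wide and narrow training on it.

### 4.1 How many narrow gradients reproduce a wide one?

**Theorem 1.** *For every instance and $1\le k\le K$, a gradient at width $K$ can be computed from at most $16(K/k)^2$ gradients at width at most $k$. For $k=1$, $K^2$ gradients suffice.*

*Proof.* For vectors $u,v$,
$$\nabla f(v+u)+\nabla f(v-u)-2\nabla f(v)=\frac6n\sum_i\langle x_i,u\rangle^2\langle x_i,v\rangle x_i .$$
Let $w^{(1)},\dots,w^{(K)}$ be the columns of $W$. Column $j$ of $\nabla f(W)$ is $\nabla f(w^{(j)})$ plus one sixth of the sum of these expressions, with $v=w^{(j)}$ and $u=w^{(l)}$ for $l\ne j$. Since $\nabla f$ is odd, it suffices to query the $K^2$ points $w^{(j)}$ and $w^{(j)}\pm w^{(l)}$, $j<l$.

For $k\ge2$, split the columns into $b\le4K/k$ groups of size at most $\lfloor k/2\rfloor$. Query each group and each pair of groups, which takes at most $b^2$ queries. Subtracting the gradient of a group alone from its gradient within a pair gives the contribution of the other group. By (1), these contributions add. ∎

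### 4.2 What can a wide network compute quickly?

The instance stores the coordinates of the teacher as traces of $m^2\times m^2$ matrices, where $m$ is proportional to $K$. A query of width $k$ will probe these matrices in only $O(k^2)$ directions. A wide network can hold $2m+1$ orthonormal rows, and (2) then computes all the traces in two steps.

**Parameters.** Set
$$m=\lfloor K/10^6\rfloor,\quad r=2m+1,\quad D=K^{20},\quad \delta=K^{-C_1},\quad B=\lceil K^2/\delta^2\rceil,$$
$$J=\lceil\log_2\log(1/\delta)\rceil,\qquad L=2J+3.$$
Note that $3^L=O(\log^{3.2}K)$.

The symbol $\mathsf P$ denotes a power of $K$ whose exponent may change between occurrences but **does not depend on $C_1$**. The constant $C_1\ge100$ is chosen last, so that each of the finitely many factors $\mathsf P$ is at most $\delta^{-1/4}$. Exponents written $K^{O(1)}$ may depend on $C_1$.

**Random ingredients.** The following three objects are built from independent Gaussian arrays.

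1. Let $G$ be a standard Gaussian $(D-1)\times D$ matrix and put $H=G^\top G$. Let $w$ be a unit null vector of $G$ with a random sign.
2. Extend $w$ to an orthonormal basis of $\mathbb R^D$. Let $\Pi_*$ project $(\mathbb R^D)^{\otimes4}$ onto the span of the basis tensors with at least two factors $w$. For a standard Gaussian tensor $\mathcal T^0$, put $\mathcal T=(I-\Pi_*)\mathcal T^0$.
3. For $i\le D$, let $A_i^0$ be a standard Gaussian $m^2\times m^2$ matrix projected onto trace zero. Put $A_i=A_i^0+w_iI/m^2$, so that $\operatorname{tr}A_i=w_i$.

Call the draw *good* if
$$D^{-2}(I-ww^\top)\preceq H\preceq D^2I,\qquad \|\mathcal T\|_F\le D^3,\qquad \max_i\|A_i\|_F\le D .$$
By (G1), applied also to a square submatrix of $G$, and by Markov's inequality, the draw is good with probability $1-O(1/K)$.

**The circuit.** Define maps $\Phi_1,\dots,\Phi_L$, each acting on the output space of the previous one. The map $\Phi_1:\mathbb R^B\to\mathbb R^r$ keeps the first $r$ coordinates and multiplies them by $\sqrt B$. For $1\le j\le J$, let
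$$\Phi_{2j}(a)=(a,\|a\|^2a),\qquad 
\Phi_{2j+1}(a,a')=\frac32a-\frac{a'}{2(r+2)}+\frac{\langle a,a'\rangle a-\|a\|^2a'}{4(r+2)} .$$
These maps orthonormalize the rows of a matrix. For the last two maps, write a vector of $\mathbb R^r$ as $(a,b,o)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, and let
$$\Phi_{L-1}(a,b,o)=\Big(b,\ o,\ \big((a^\top\otimes I_m)A_i(a\otimes b)\big)_{i\le D}\Big),\qquad
\Phi_L\big(b,o,(b_i')_{i\le D}\big)=\big(o\langle b,b'_i\rangle\big)_{i\le D}.$$
Write $\Phi_\ell=\Lambda_\ell+\Psi_\ell$, with $\Lambda_\ell$ linear and $\Psi_\ell$ homogeneous cubic.

**Lemma 2** (the circuit outputs the teacher). *Fix a good draw and $\delta\le\epsilon\le K^{-10}$. Suppose $Y_1\in\mathbb R^{r\times K}$ satisfies $\|Y_1Y_1^\top-I\|\le1/100$, and $\|Y_\ell-\Phi_\ell[Y_{\ell-1}]\|_F\le\epsilon$ for $2\le\ell\le L$. Then $\max_\ell\|Y_\ell\|_F\le\mathsf P$, and*
$$\|Y_L-wq^\top\|_F\le\mathsf P\epsilon$$
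*for a unit vector $q$ within $1/20$ of the last row of $Y_1$.*

The proof is in Section 6.

### 4.3 How is the circuit written into a data set?

Split the coordinates as $v=(z_0,z_1,\dots,z_L,\tau,\theta)$. The blocks have the following roles.

- The *reservoir* $z_0\in\mathbb R^B$ supplies a random input to the circuit.
- For $\ell\ge1$, the block $z_\ell$ lies in the output space of $\Phi_\ell$.
- The *clock* $\tau\in\mathbb R$ delays the use of the circuit's output until it is correct.
- The block $\theta\in\mathbb R^D$ contains the teacher $w_*=(0,\dots,0,w)$.

The total dimension is $d=K^{O(1)}$. Put
$$s_0=e^{-\log^5K},\quad s_\ell=s_{\ell-1}^3,\quad \gamma=\frac{10+1/K}3,\quad M=\operatorname{diag}\big(3I,\ K^{-1}I,\dots,K^{-1}I,\ 2,\ I\big).$$
Define $p=12(p_1+p_2)$, where
$$p_1=\frac{(v^\top Mv)^2}4+\Big\langle\mathcal T-\frac{w^{\otimes4}}6,\theta^{\otimes4}\Big\rangle-10s_L\tau^2\langle z_L,\theta\rangle+R\big(\theta^\top H\theta+\tau^2+\|z_L\|^2\big)^2, \tag{5}$$
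$$p_2=\frac{\tau^4}{6s_0^2}+\frac3{4s_0^2}\Big(\|z_0\|^2+\gamma\sum_{\ell=1}^L\|z_\ell\|^2\Big)^2-10\sum_{\ell=1}^L\Big\langle z_\ell,\ \frac{s_{\ell-1}^2}{s_0^2}\|z_0\|^2\Lambda_\ell z_{\ell-1}+\Psi_\ell(z_{\ell-1})\Big\rangle. \tag{6}$$

**Lemma 3** (realizability). *There is a choice $R=D^{C_0}$, with $C_0$ independent of $C_1$, such that the following holds for every good draw. There are $n\le\binom{d+3}4$ inputs with $p(v)=\frac1n\sum_i\langle x_i,v\rangle^4$. Moreover,*
$$p(w_*)=1,\qquad \nabla^2p(w_*)=12M,\qquad p(v)\ge12K^2\|v-\langle v,w_*\rangle w_*\|^4 .$$

Thus $p$ comes from an instance of (1) with noiseless labels, and (4) holds with the diagonal matrix $M$ above. The proof is in Section 7.

### 4.4 How does gradient descent behave on the wide network?

**Lemma 4** (fast training at width $K$). *Fix a good draw. Run gradient descent at width $K$ with $\eta=1/10$, from i.i.d. $N(0,\sigma^2)$ weights with $\sigma=e^{-\log^9K}$. With probability $1-e^{-\Omega(K)}$, some $t\le6\log^9K$ satisfies $\operatorname{dist}(W_t,w_*)\le1/K$ and $f(W_t)\le1/K$.*

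Near the origin, the reservoir, the clock and the teacher block grow by factors $1.3$, $1.2$ and $1.1$ per step. The reservoir saturates first. From then on, each step overwrites block $\ell$ by $\Phi_\ell$ of block $\ell-1$, up to scaling. The clock saturates next and passes the output to the teacher block, which amplifies it to unit norm. The proof is in Section 8.

### 4.5 Can a better optimizer replace over-parametrization?

For the next lemma, define $f(W)=\frac14+\mathbb E\psi(Wg)$ for every draw, good or not.

**Lemma 5** (narrow queries miss the teacher). *Suppose the query widths $k_1,k_2,\dots$ of a first-order method always satisfy $\sum_jk_j^2\le m^2/4$. With probability $1-O(1/K)$, every vector $v$ in the span of the queried columns satisfies $|\langle v,w_*\rangle|\le K^{-6}\|v\|$.*

The proof is in Section 9. The lemmas combine to give the main result.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for every sufficiently large $K$, there is a distribution over instances with $d,n\le K^C$ and $f(0)=1/4$ that has the following properties.*

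*(a) On each instance, gradient descent at width $K$, with the step size and initialization of Lemma 4, reaches*
$$\operatorname{dist}(W_t,w_*)\le1/K\quad\text{and}\quad f(W_t)\le1/K$$
*within $6\log^9K$ iterations, with probability $1-e^{-\Omega(K)}$.*

*(b) For every first-order method whose query widths satisfy $\sum_jk_j^2\le cK^2$, with probability at least $1-C/K$ all its queries satisfy*
$$\operatorname{dist}(W,w_*)\ge1-1/K\quad\text{and}\quad f(W)\ge1/4-1/K .$$
*In particular, a method of width $k$ needs more than $c(K/k)^2$ queries.*

*Proof.* Condition the draw on being good and take the instance from Lemma 3. Part (a) is Lemma 4.

For (b), take $c=10^{-13}$ and apply Lemma 5. Conditioning on a good draw leaves the failure probability $O(1/K)$. On the event of that lemma, every query $W$ and unit vector $q$ satisfy
$$\|W-w_*q^\top\|_F\ge\|Wq-w_*\|\ge\sqrt{1-K^{-12}}.$$
For $v$ in the column span of $W$, Lemma 3 gives
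$$\psi(v)\ge\tfrac12K^2\|v\|^4-\tfrac32\|v\|^2\ge-2/K^2 .$$
By (4), $f(W)\ge1/4-2/K^2$. ∎

By Theorem 1, the same instances can be solved with $O((K/k)^2\log^9K)$ queries of width at most $k$. The bound in (b) is therefore tight up to a factor $O(\log^9K)$, simultaneously for all $k\le K$.

## 5 Conclusion

For a single quadratic teacher neuron, the largest acceleration that width $K$ can have over the best first-order method at width $k$ is $(K/k)^2$, up to a polylogarithmic factor. Width can thus supply much more than a larger step size, momentum, or $K$ parallel restarts. It remains open whether the logarithmic gap can be closed, and whether a polynomial separation occurs for a natural input distribution.

## 6 Proof of Lemma 2

**One exact pair of maps.** Let $Y\in\mathbb R^{r\times K}$ and $S=YY^\top=I+E$. By (3), $\Phi_{2j}[Y]=(Y,Y')$ with $Y'=(\operatorname{tr}(S)I+2S)Y$. Applying (3) again,
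$$\big(\langle a,a'\rangle a-\|a\|^2a'\big)[Y,Y']=\langle Y,Y'\rangle Y-\operatorname{tr}(S)Y'=2\big(\operatorname{tr}(S^2)I-\operatorname{tr}(S)S\big)Y .$$
Here the terms $2YY^\top Y'$ and $2Y'Y^\top Y$ cancel. Substituting $S=I+E$ gives
$$Y'':=\Phi_{2j+1}[Y,Y']=\Big(I-\frac E2+F\Big)Y,\qquad F=\frac{\operatorname{tr}(E^2)I-\operatorname{tr}(E)E}{2(r+2)} .$$
The matrix $F$ commutes with $E$, and $\|F\|\le\|E\|^2$. The eigenvalues of $Y''Y''^\top-I$ therefore have the form
$$-\tfrac34e^2+\tfrac14e^3+2\phi(1-\tfrac e2)(1+e)+\phi^2(1+e),\qquad |e|\le\|E\|,\quad|\phi|\le\|E\|^2 .$$
When $\|E\|\le1/100$, it follows that $\|Y''Y''^\top-I\|\le3\|E\|^2$ and $\|Y''-Y\|\le\|E\|$.

**Including the errors.** Let $\varepsilon_j=\|Y_{2j+1}Y_{2j+1}^\top-I\|$. Near $(Y,Y')$ the map $\Phi_{2j+1}[\cdot]$ is $O(K)$-Lipschitz, because $\|Y\|_F=O(r^{1/2})$ and $\|Y'\|_F=O(r^{3/2})$. Hence
$$\varepsilon_{j}\le3\varepsilon_{j-1}^2+O(K\epsilon).$$
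By induction, $\varepsilon_j\le\max\{\frac16(0.06)^{2^j},O(K\epsilon)\}$. In particular $\varepsilon_J=O(K\epsilon)$ and $\|Y_{L-2}-Y_1\|\le1/50$, and all the matrices so far have norm at most $\mathsf P$. The polar factor of $Y_{L-2}$ has orthonormal rows and lies within $O(K^2\epsilon)$ of $Y_{L-2}$ in Frobenius norm.

**The last two maps.** Call these orthonormal rows $\mathbf a_1,\dots,\mathbf a_m,\mathbf b_1,\dots,\mathbf b_m,q$. By (2), the monomial $a_sa_{s'}b_l$ evaluates to $\mathbf 1_{s=s'}\mathbf b_l$. So $\Phi_{L-1}[\cdot]$ returns the rows $\mathbf b_j$, the row $q$, and
$$\mathbf b'_{ij}=\sum_{s,l}A_i[(s,j),(s,l)]\,\mathbf b_l .$$
Both $\mathbf b_j$ and $\mathbf b'_{ij}$ are orthogonal to $q$. By (2), row $i$ of the output of $\Phi_L[\cdot]$ is
$$\sum_j\langle\mathbf b_j,\mathbf b'_{ij}\rangle\,q=\operatorname{tr}(A_i)\,q=w_iq .$$
The dimensions and coefficients of the last two maps are at most $\mathsf P$. Their values and local Lipschitz constants are therefore at most $\mathsf P$, which proves both claims. ∎

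## 7 Proof of Lemma 3

Let $\mathcal C$ be the convex cone generated by fourth powers of linear forms. It is closed, since it has a compact base. It therefore contains $\mathbb E\langle x,v\rangle^4$ for every random vector $x$ with finite fourth moments.

**Claim.** *If $S\succeq\kappa I\succ0$ and $Q$ is a quartic form with $\|Q\|_F\le\kappa^2/50$, then $(v^\top Sv)^2+Q(v)\in\mathcal C$.*

A change of variables reduces the claim to $S=I$ and $\kappa=1$. If it fails, separation gives a symmetric tensor $F$ with $F(x):=\langle F,x^{\otimes4}\rangle\ge0$ for all $x$ and
$$\tfrac13\mathbb EF(g)+\langle F,Q\rangle<0 .$$
The degree-four Hermite component of $F(g)$ has $L^2$ norm $\sqrt{24}\|F\|_F$. By (G2),
$$\tfrac13\mathbb EF(g)=\tfrac13\|F(g)\|_{L^1}\ge\tfrac{\sqrt{24}}{243}\|F\|_F\ge\tfrac1{50}\|F\|_F .$$
This is a contradiction, and the claim follows.

**The form $p_2$.** The last sum in (6) has Frobenius norm $K^{O(1)}$, whereas $s_0^{-2}$ exceeds every power of $K$. By the claim, $p_2$ lies in $\mathcal C$ even after half of its second term is removed.

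**The form $p_1$.** Write $\theta=\alpha w+u$ with $u\perp w$, and let $\tilde u=(u,\tau,z_L)$, a vector in a space of dimension $2D$. By the definition of $\mathcal T$,
$$12\big(\langle\mathcal T,\theta^{\otimes4}\rangle-10s_L\tau^2\langle z_L,\theta\rangle\big)=4\alpha Q_3(\tilde u)+Q_4(\tilde u)$$
for a cubic form $Q_3$ and a quartic form $Q_4$. Polarization gives $Q_3=\sum_{j\le J'}c_j\langle l_j,\tilde u\rangle^3$ with unit vectors $l_j$. The numbers $J'$, $|c_j|$ and $\|Q_4\|_F$ are at most a fixed power of $D$.

Let $\varsigma=1/(KJ')$. Take independent centered two-point variables $\zeta_j$ with variance $\varsigma$ and third moment $c_j$. Their fourth cumulants are $\kappa_j=c_j^2/\varsigma-2\varsigma^2$. Let $\xi$ be an independent centered Gaussian vector with covariance
$$M-w_*w_*^\top-\varsigma\sum_jl_jl_j^\top\succeq0 .$$
For $x=w_*+\xi+\sum_j\zeta_jl_j$, expanding the fourth moment gives
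$$\mathbb E\langle x,v\rangle^4=3(v^\top Mv)^2-2\alpha^4+4\alpha Q_3(\tilde u)+\sum_j\kappa_j\langle l_j,\tilde u\rangle^4 .$$
Consequently,
$$12p_1-\mathbb E\langle x,v\rangle^4=12R\big(u^\top Hu+\tau^2+\|z_L\|^2\big)^2+Q_4(\tilde u)-\sum_j\kappa_j\langle l_j,\tilde u\rangle^4 .$$
The quadratic form in parentheses is at least $D^{-2}\|\tilde u\|^2$. Take $R$ to be a sufficiently large fixed power of $D$. By the claim, $p_1$ lies in $\mathcal C$ even after half of its last term is removed.

**Conclusion.** We have shown $p\in\mathcal C$. Carathéodory's theorem and a rescaling give the inputs $x_i$. The two removed halves sum to at least $K^2\|v-\alpha w_*\|^4$, which proves the lower bound on $p$.

Finally, $p-3(v^\top Mv)^2+2\alpha^4$ has degree at most one in $\alpha$. Its value, gradient and Hessian therefore vanish at $w_*$. Since $Mw_*=w_*$, we obtain $p(w_*)=1$ and $\nabla^2p(w_*)=12M$. ∎

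## 8 Proof of Lemma 4

Write the blocks of $W_t$ as $s_\ell Z_\ell$ for $0\le\ell\le L$, then $s_0\omega^\top$, and finally $\Theta=wh^\top+U$ with $w^\top U=0$. Put
$$\Gamma_0=\Gamma(Z_0^\top Z_0),\qquad\Gamma_\omega=\Gamma(\omega\omega^\top),\qquad\Gamma_\theta=\Gamma(\Theta^\top\Theta).$$
Let $\lambda=\log^9K$, $\Xi=e^{\log^{4.5}K}$ and $\mu=s_0^2s_L^2$. Because $3^L=O(\log^{3.2}K)$,
$$K^{O(3^L)}\le\Xi,\qquad \Xi^{O(1)}\le1/s_0,\qquad\mu=\sigma^{o(1)}. \tag{7}$$
Error terms are measured in operator norm for $K\times K$ matrices and in Frobenius norm otherwise.

**Initialization.** Let $\bar Z$ be the reservoir block of $W_0$ divided by $\sigma\sqrt{B(K+2)}$. Let $Y_*$ be the first $r$ rows of $W_0$ divided by $\sigma\sqrt K$. By (G1), with probability $1-e^{-\Omega(K)}$,
$$\|(K+2)\bar Z^\top\bar Z-I\|\le\delta,\quad\|Y_*Y_*^\top-I\|\le\tfrac1{200},\quad\|W_0\|_F\le\sigma K^{O(1)},\quad\|\omega_0\|\ge\sigma .$$
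The rest of the proof is deterministic on this event. Let $q_*$ be the last row of $Y_*$, normalized to unit length.

**One step.** Consider the invariant
$$\|Z_0\|_F^2,\ \|\omega\|^2,\ \|\Theta\|_F^2\le1.1,\qquad\|U\|_F\le\delta^{2/3},\qquad\max_{\ell\ge1}\|Z_\ell\|_F\le\Xi. \tag{8}$$
Put $\pi=1+0.1(1-\|h\|^2)$. Under (8), equations (3)–(6) give the following updates, where $\ell\ge1$:
$$Z_0^+=Z_0\big[I+0.3(I-\Gamma_0-\Gamma_\theta)\big]+O(s_0\|Z_0\|_F), \tag{9}$$
$$\omega^+=\big[I+0.2(I-\|\omega\|^2I-\Gamma_\theta)\big]\omega+O(\delta\|\omega\|), \tag{10}$$
$$Z_\ell^+=Z_\ell\Big[\big(1+\tfrac{0.1}K\big)(I-\Gamma_0)-\tfrac{0.1}K\Gamma_\theta\Big]+\Lambda_\ell Z_{\ell-1}\Gamma_0+\Psi_\ell[Z_{\ell-1}]+O(\delta\|Z_\ell\|_F+s_0), \tag{11}$$
$$\Theta^+=\pi\,wh^\top+U(\pi I-0.2hh^\top)+\mu Z_L\Gamma_\omega+O(\delta\|\Theta\|_F). \tag{12}$$

The omitted terms are of three kinds.

- The blocks other than $\Theta$ contribute $s_0^2\Xi^{O(1)}$ to $\Gamma(W^\top MW)$. The blocks $Z_\ell$ with $\ell\ge1$ add at most the same amount to $\Gamma_0$ through the second term of (6).
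- The $\ell$th coupling in (6) is $s_\ell^2$ times a polynomial in the rescaled variables. Its effect on $Z_{\ell-1}$ and $Z_0$ thus carries a factor $s_\ell^2/s_{\ell-1}^2$ or $s_\ell^2/s_0^2$, both at most $s_0^2$. The coupling $s_L\tau^2\langle z_L,\theta\rangle$ acts on $Z_L$ and $\omega$ with a factor at most $s_0^2$. The effects on $Z_0$ and $\omega$ also carry a factor $\|Z_0\|_F$ and $\|\omega\|$, respectively.
- The gradient of $\langle\mathcal T,\theta^{\otimes4}\rangle$ has degree at least two in $u$, and $H\Theta=HU$. So the $\mathcal T$ and $R$ terms of (5) change $\Theta$, $\omega$ and $Z_L$ by relative amounts at most $\mathsf P(\|U\|_F^2+s_0)=O(\delta)$.

By (7), all these terms fit within the stated errors.

**A scalar fact.** Let $a\in\{0.1,0.2,0.3\}$ and $0<x_0\le1/2$, and suppose
$$x_{t+1}=x_t\big(1+a(1-x_t)\big)^2(1+O(\delta)). \tag{13}$$
Then $x_t\le1+O(\delta)$ for all $t$, and $x_t=1+O(\delta)$ once
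$$t\ge(1+o(1))\frac{\log(1/x_0)}{2\log(1+a)}+O(\log K).$$
Indeed, the growth factor is $(1+a)^2(1+O(\delta))$ while $x_t\le\delta$. The unperturbed map is increasing and concave on $[0,1.1]$, and it fixes $1$ with slope $1-2a$. So $O(\log(1/\delta))$ further steps suffice.

Let $t_*$ be the first time that $\|\Theta\|_F>\delta$. We follow the iterates up to time $\min\{6\lambda,\ t_*+C_2\log K\}$, where $C_2$ is the constant required in Step 5. We verify (8) by induction on time. Each estimate below uses (8) only at earlier times, and (8) holds at time zero.

**Step 1: the reservoir and the clock.** Put $x=\|Z_0\|_F^2$. The bracket in (9) has eigenvalues in $[-0.68,\ 1+0.3(1-x)]$. Hence
$$x^+\le x(1.3-0.3x)^2+O(s_0)\le1.1 .$$
The same argument applied to (10) gives $\|\omega^+\|^2\le1.1$.

For $t\le t_*$ we claim that
$$Z_0(t)=\kappa_t\big(\bar ZQ_t+O(ts_0)\big),\qquad\kappa_t>0,\qquad\|Q_t-I\|=O(t\delta/K)\le\delta .$$
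Assume this at a time $t<t_*$ and set $\rho_t=\frac{K+2}K\|Z_0\|_F^2$. Then $\rho_t=\kappa_t^2(1+O(\delta))$, and
$$\Gamma_0=\rho_tI+2\big(Z_0^\top Z_0-K^{-1}\|Z_0\|_F^2I\big)=\rho_tI+O(\delta/K).$$
Also $\Gamma_\theta=O(\delta^2)$. The bracket in (9) therefore equals $(1+0.3(1-\rho_t))(I+O(\delta/K))$. This proves the claim at time $t+1$. It also shows that $\rho_t$ obeys (13) with $a=0.3$.

Since $\rho_0=\sigma^{2+o(1)}$ and $1/\log1.3<3.9$,
$$\Gamma_0=I+O(\delta),\qquad\Lambda_1Z_0=Y_*+o(1)\qquad\text{for }3.9\lambda\le t\le t_*. \tag{14}$$
Before $t_*$, the quantity $\|\omega\|^2$ obeys (13) with $a=0.2$. Since $1/\log1.2<5.5$, in this range
$$\|\omega_t\|^2\le\sigma^{2-o(1)}1.44^t,\qquad\text{and}\qquad\|\omega_t\|^2\ge\tfrac12\ \text{ if }t\ge5.5\lambda. \tag{15}$$

**Step 2: the circuit stays bounded.** Before $t_*$, the bracket in (11) has norm at most $1+1/K$, because $\rho_t\le1+O(\delta)$. During the $O(\log K)$ remaining steps it has norm at most $3$. Products of these norms over any time interval are thus $K^{O(1)}$, even after including the relative error $O(\delta)$.

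It follows that $\Xi_\ell=1+\sup_t\|Z_\ell(t)\|_F$ satisfies $\Xi_\ell\le K^{O(1)}\Xi_{\ell-1}^3$. By (7), $\Xi_\ell\le\Xi$ for all $\ell$.

**Step 3: the circuit becomes correct.** For $3.9\lambda\le t<t_*$, equations (11) and (14) give
$$Z_\ell^+=\Phi_\ell[Z_{\ell-1}]+O\big(\delta\|Z_\ell\|_F+\delta\|\Lambda_\ell Z_{\ell-1}\|_F+s_0\big).$$
Suppose that $\Lambda_\ell Z_{\ell-1}$ and $\Phi_\ell[Z_{\ell-1}]$ have norm at most $\mathsf P$ from some time on. Then $\|Z_\ell^+\|_F\le\frac12\|Z_\ell\|_F+2\mathsf P$. From $O(\log\Xi)$ steps later until $t_*$, we therefore have
$$Z_\ell(t+1)=\Phi_\ell[Z_{\ell-1}(t)]+O(\mathsf P\delta). \tag{16}$$

The supposition holds for $\ell=1$ by (14). If (16) holds for layers $1,\dots,\ell$, apply Lemma 2 to the sequence $Y_j=Z_j(t-\ell+j)$, $j\le\ell$, continued by exact evaluations. This gives the supposition for layer $\ell+1$, with a bound independent of $\ell$.

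The total delay is $O(L\log\Xi)=o(\lambda)$. A last application of Lemma 2 gives
$$Z_L(t)=wq_t^\top+O(\mathsf P\delta),\qquad\|q_t-q_*\|\le0.1\qquad\text{for }4\lambda\le t<t_*. \tag{17}$$

**Step 4: the teacher block is seeded.** Before $t_*$, equation (12) reads
$$\Theta^+=1.1\,\Theta+\mu Z_L\Gamma_\omega+O(\delta\|\Theta\|_F). \tag{18}$$
Let $t_1=\lceil4\lambda\rceil$. By (8) and (15), for $t\le t_1$,
$$\|\Theta_t\|_F\le\sigma^{1-o(1)}1.1^{t_1}+\sigma^{2-o(1)}1.44^{t_1}\le\sqrt\sigma .$$
In particular $t_*>t_1$. Note also that $1.1^{2\lambda}\sqrt\sigma\le\sigma^{0.3}$.

For $t_1\le t\le t_*$, define
$$S_t=\mu\sum_{j=t_1}^{t-1}1.1^{t-1-j}\|\omega_j\|^2 .$$
Unrolling (18) with (17) first gives $\|\Theta_t\|_F=O(S_t+1.1^{t-t_1}\sqrt\sigma)$. Inserting this bound into the error term of (18) then gives
$$\Theta_t=w\Big(\mu\sum_{j=t_1}^{t-1}1.1^{t-1-j}\,\Gamma_{\omega_j}q_j\Big)^{\!\top}+O(\mathsf P\delta S_t+\sigma^{0.3}).$$
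Since $\|\omega\|^2I\preceq\Gamma_\omega\preceq3\|\omega\|^2I$, we have $\langle\Gamma_{\omega_j}q_j,q_*\rangle\ge0.7\|\omega_j\|^2$. The terms of the sum therefore cannot cancel, and
$$\|h_t\|\ge S_t/2-O(\sigma^{0.3}),\qquad\|U_t\|_F=O(\mathsf P\delta S_t+\sigma^{0.3}).$$

By (15) and $\mu=\sigma^{o(1)}$, the first inequality forces $t_*\le5.6\lambda$. By (18), $\delta<\|\Theta_{t_*}\|_F\le2\delta$. Hence (8) holds through time $t_*$, and $\|U_{t_*}\|_F\le\mathsf P\delta\|h_{t_*}\|$.

**Step 5: the teacher block grows to unit norm.** The forcing term in (12) has norm at most $4\mu\Xi\le\delta^2$. It is absorbed by the error term whenever $\|h\|\ge\delta/2$, which holds at time $t_*$.

Since $\|\pi I-0.2hh^\top\|\le\pi$, the ratio $\|U\|_F/\|h\|$ increases by $O(\delta)$ per step. Meanwhile $\|h\|^2$ obeys (13) with $a=0.1$. So $\|h\|$ stays between $\delta/2$ and $1+O(\delta)$, and $\|U\|_F\le\mathsf P\delta$. This completes the induction for (8).

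After $C_2\log K$ steps, for a suitable constant $C_2$, we have $\|h\|=1+O(\delta)$. This happens before time $6\lambda$. The other blocks of $W_t$ have total norm $O(s_0)$, so
$$\operatorname{dist}(W_t,w_*)\le\mathsf P\delta\le1/K .$$

For the loss, note that $\mathbb Ep_2(W_tg)=O(s_0)$. The function $f(W)-\mathbb Ep_2(Wg)$ vanishes at $w_*q^\top$ for unit $q$, and it is $\mathsf P$-Lipschitz on $\|W\|_F\le2$. Hence $f(W_t)\le\mathsf P\delta+O(s_0)\le1/K$. ∎

## 9 Proof of Lemma 5

Put $N=K^2$, so that $D=N^{10}$. Fix the internal randomness of the method. Let $V\subset\mathbb R^D$ be the span of the $\theta$-blocks of the queried columns, so $\dim V\le N$. It suffices to prove that, with probability $1-O(1/K)$,
$$\|\Pi_Vw\|^2\le N^4/D=K^{-12}. \tag{19}$$

**What a query reveals.** The function $\psi$ depends on the draw only through $H$, the tensor $\mathcal T'=\mathcal T-w^{\otimes4}/6$, and the matrix $A\in\mathbb R^{Dm^2\times m^2}$ obtained by stacking the $A_i$. By (4), the answer to a query $W$ is determined by $\psi$ and $\nabla\psi$ on the column span of $W$. It is therefore determined by the following information, which we give to the method.

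1. The restriction of $H$ to $V$.
2. The projection of $\mathcal T'$ onto $\mathcal M(V)$. This is the sum of the four spaces obtained by permuting the factors of $V\otimes V\otimes V\otimes\mathbb R^D$.
3. The products $A(a\otimes b)$ and $A^\top(a\otimes b_i')_{i\le D}$ for all $v$ in the column span of $W$. Here $a,b$ are the coordinates of $z_{L-2}$ and the $b_i'$ are those of $z_{L-1}$.

The third item suffices because $A$ enters (6) only through $\sum_i\langle a\otimes b'_i,A_i(a\otimes b)\rangle$. The vectors $a\otimes b$ and $(a\otimes b_i')_i$ are quadratic in $v$. For a query of width $k$, each family thus spans at most $k^2$ dimensions. Over the whole run, they span spaces $V_1$ and $V_2$ of dimension at most $m^2/4$ each.

We compare three experiments. Experiment 0 is the true one. Experiment 1 replaces $A$ by the stack $A^0$ of the $A_i^0$. Experiment 2 additionally replaces $\mathcal T'$ by $\mathcal T^0$.

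**Step 1: Experiments 0 and 1 are close.** Condition on everything except $A^0$. All linear measurements of $A$ lie in the space
$$\mathcal A=\{X\Pi_{V_1}+\Pi_{V_2}X'\}.$$
The matrix $A^0$ is standard Gaussian on the orthogonal complement of $\mathcal S=\{s\otimes I_{m^2}:s\in\mathbb R^D\}$. For a unit vector $s$, the matrix $s\otimes I$ is an isometry with squared Frobenius norm $m^2$, and
$$\|\Pi_{\mathcal A}(s\otimes I)\|_F^2\le\dim V_1+\dim V_2\le m^2/2 .$$
Thus $\|\Pi_{\mathcal S}\Pi_{\mathcal A}\|^2\le1/2$. Every $X\in\mathcal A$ then satisfies $\operatorname{Var}\langle X,A^0\rangle\ge\|X\|_F^2/2$.

Orthonormalize the successive measurements with respect to this variance, obtaining $X_1,X_2,\dots$. Let $\Delta=A-A^0$, so $\|\Delta\|_F=1/m$. By (G3), the $j$th answer, given the earlier ones, is $N(\langle X_j,\Delta\rangle,1)$ in Experiment 0 and $N(0,1)$ in Experiment 1. On every run,
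$$\sum_j\langle X_j,\Delta\rangle^2\le\sup_{0\ne X\in\mathcal A}\frac{\langle X,\Delta\rangle^2}{\operatorname{Var}\langle X,A^0\rangle}\le\frac2{m^2}.$$
The relative entropy between the transcripts is therefore at most $1/m^2$. By Pinsker's inequality, their total variation distance is at most $1/m$.

**Step 2: (19) holds in Experiment 2.** In this experiment, the method learns about $w$ only through at most $N$ products with $H$. We may assume that it makes exactly $N$ products, with orthonormal vectors $v_1,\dots,v_N$.

At step $t$, reveal $Gv_t$. Write its component orthogonal to $u_1,\dots,u_{t-1}$ as $\chi_tu_t$, with $\|u_t\|=1$ and $\chi_t>0$. Then reveal $G^\top u_t$. The data revealed so far determine $Hv_t$.

By (G3), the block of $G$ between the orthogonal complements of the revealed directions remains standard Gaussian. Hence $\chi_t^2$ is chi-squared with $D-t$ degrees of freedom, and
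$$G^\top u_t=\chi_tv_t+\Pi_{\{v_1,\dots,v_t\}^\perp}\,g_t .$$
After adding independent components along $v_1,\dots,v_t$, we may take $g_t\sim N(0,I_D)$ to be independent of the past.

Let $\beta_t=\langle v_t,w\rangle$ and $w'=w-\sum_t\beta_tv_t$. The identity $\langle G^\top u_t,w\rangle=0$ becomes
$$\chi_t\beta_t+\sum_{j>t}\langle g_t,v_j\rangle\beta_j=-\langle g_t,w'\rangle=:e_t. \tag{20}$$
Every $Gv_t$ lies in the span of $u_1,\dots,u_N$. So $w'$ lies in the kernel of the final unrevealed block. Given everything revealed and the $g_t$, this kernel is a uniformly random line in $\{v_1,\dots,v_N\}^\perp$. It follows that $\mathbb E\|e\|^2\le ND/(D-N)\le2N$.

Let $F$ be the strictly upper triangular part of $(\langle g_t,v_j\rangle)_{t,j}$. The remaining entries, with $j\le t$, are standard normal. By (G1) and Markov's inequality, with probability $1-O(1/N)$,
$$\|F\|\le\sqrt D+2N^2,\qquad\min_t\chi_t\ge\sqrt D-N,\qquad\|e\|\le N/3 .$$
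The matrix $\tilde F=\operatorname{diag}(\chi)^{-1}F$ then satisfies $\tilde F^N=0$ and $\|\tilde F\|\le1+1/N$. Summing the finite Neumann series gives $\|(I+\tilde F)^{-1}\|\le2N$. By (20),
$$\|\beta\|\le3N\|e\|/\sqrt D\le N^2/\sqrt D,$$
which is (19).

**Step 3: Experiments 1 and 2 are close until (19) fails.** Condition on $H$, $w$ and $A^0$. Stop the method just before any query that would violate (19). Whether this happens is determined by the stopped transcript.

Let $\mathcal M=\mathcal M(V)$ at termination, and let $\Sigma=\Pi_{\mathcal M}\Pi_*\Pi_{\mathcal M}$. The projector $\Pi_{\mathcal M}$ is dominated by the sum of the four commuting permutations of $\Pi_V\otimes\Pi_V\otimes\Pi_V\otimes I$. Likewise, $\Pi_*$ is dominated by the sum of the six permutations of $ww^\top\otimes ww^\top\otimes I\otimes I$. Therefore
$$\operatorname{tr}\Sigma\le12\big(\|\Pi_Vw\|^4ND+\|\Pi_Vw\|^2N^2\big)\le24/N .$$

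Let $X$ be the observed projection of the tensor onto $\mathcal M$. In Experiment 2, $X=\sum_j\xi_jX_j$, where the $X_j$ are orthonormal and predictable and the $\xi_j$ are conditionally standard normal. Hence
$$\mathbb E\|\Pi_*X\|^2=\mathbb E\operatorname{tr}\Sigma\le24/N .$$

By (G3), the likelihood ratio $\mathcal L$ of Experiment 1 to Experiment 2 can be computed as if $\mathcal M$ were fixed. It is the ratio at $X$ of the densities of $N(\bar X,I-\Sigma)$ and $N(0,I)$ on $\mathcal M$, where $\bar X=-\Pi_{\mathcal M}w^{\otimes4}/6$. We have
$$\det(I-\Sigma)\le1,\quad(I-\Sigma)^{-1}\preceq I+2\Sigma,\quad\|\bar X\|^2\le\operatorname{tr}\Sigma,\quad|\langle X,\bar X\rangle|\le\|\Pi_*X\| .$$
These give
$$\log\mathcal L\ge\langle X,\bar X\rangle-\tfrac12\|\bar X\|^2-\|\Pi_*(X-\bar X)\|^2\ge-\|\Pi_*X\|-2\|\Pi_*X\|^2-3\operatorname{tr}\Sigma .$$
Taking expectations in Experiment 2, the total variation distance between the stopped transcripts is
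$$\mathbb E(1-\mathcal L)_+\le\mathbb E(-\log\mathcal L)_+=O(N^{-1/2})=O(1/K).$$

By Steps 2 and 3, (19) fails with probability $O(1/K)$ in Experiment 1. By Step 1, the same holds in the true experiment. ∎
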